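# ON LINEAR INEQUALITIES FOR IDENTICAL BANDITS: ONE BONUS MAKES THEM UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

Weber proved that the optimal value of a discounted multiarmed bandit problem is submodular in the set of bandits, and hence concave in the number of identical bandits. We ask for all linear inequalities of this kind. For identical bandits, two-state examples suffice to test them. Suppose, however, that $n$ of $m+n$ identical bandits pay a bonus of 1 per play. We prove that, for every discount factor in $(0,1)$, no algorithm decides whether a given linear inequality among the optimal values $V(m,n)$ holds for all bandit processes. This remains true when $m$ and $n$ are bounded by a suitable absolute constant and the bandits have finitely many states and nonincreasing rewards. The valid inequalities are not recursively enumerable, and the number of states needed for a counterexample has no computable bound.

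**1. Inequalities for the value function.** By a *bandit* we mean a Markov process with a fixed initial state and bounded nonnegative rewards, which moves only when it is played. A gambler holds finitely many independent bandits and plays one at each epoch $t=0,1,\ldots$. A reward at epoch $t$ is weighted by $\beta^t$, where $0<\beta<1$. The *value* of the family is the greatest expected total weighted reward. The empty family has value 0.

Gittins and Jones (1974) showed that an index policy attains the value. Weber (1992) proved their theorem by means of charges levied on each play. He deduced that the value $V(I)$ of a subfamily $I$ satisfies

$$V(I\cap J)+V(I\cup J)\le V(I)+V(J), \tag{1}$$

and therefore that identical bandits yield diminishing returns. These inequalities require no knowledge of the rewards or transition probabilities. Since the optimal policy is known explicitly, one might hope to find every inequality with that property.

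This can be done when the bandits are arbitrary, and when they are identical (Section 7). Our main result is that it cannot be done after one small change. Take $m+n$ independent copies of a bandit, add 1 to every reward of $n$ of them, and let $V(m,n)$ be the value. Call an inequality

$$\sum_{m,n=0}^{D}\lambda_{mn}V(m,n)\ge 0 \tag{2}$$

*valid* if it holds for every bandit, at the given $\beta$. For example, (1) gives

$$V(m+1,n)+V(m,n+1)\ge V(m,n)+V(m+1,n+1).$$

Section 2 makes it easy to find others, such as

$$2V(1,1)\ge V(2,0)+V(0,2),\qquad V(0,3)+3V(2,1)\ge V(3,0)+3V(1,2). \tag{3}$$

THEOREM 1. *There is an integer $D$ such that, for every $\beta\in(0,1)$, the set of integer arrays $(\lambda_{mn})$ for which (2) is valid is not recursively enumerable. In particular, validity is undecidable. The same holds if (2) is required only of finite-state bandits whose rewards are nonincreasing along every path.*

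Thus no sound system of mechanically checkable proofs establishes all the valid inequalities. This is so even for bandits for which it is optimal simply to take the greatest immediate reward.

The proof occupies Sections 2–4, and earlier work is discussed in Section 5. Section 6 gives consequences for counterexamples and best constants. Section 7 treats the cases in which a complete answer exists.

**2. A formula for the value.** We use the following result from Section 2 of Weber (1992). The *fair charge* of a state is the greatest charge per play at which a gambler, who plays at least once and then stops optimally, suffers no expected discounted loss. The *prevailing charge* $\gamma_{jk}$ of bandit $j$ after $k$ plays is the least fair charge among the states it has occupied. Merge the sequences $(\gamma_{jk})_{k\ge0}$ into one sequence $(\gamma^*_t)_{t\geq 0}$ by always taking the greatest next term. Then the value is $E\sum_t\beta^t\gamma_t^*$.

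Let $N_j(z)$ be the number of $k$ with $\gamma_{jk}>z$. Put $F_j(z)=E\beta^{N_j(z)}$, where $\beta^\infty=0$. We have $\gamma_t^*>z$ exactly when $t<\sum_jN_j(z)$. Integration over $z$ and independence give

$$(1-\beta)V(I)=\int_0^\infty\Big(1-\prod_{j\in I}F_j(z)\Big)\,dz. \tag{4}$$

This is a form of the formula of Whittle (1980). The function $F_j$ is nondecreasing and vanishes for $z<0$. It is at most $\beta$ for $z<\gamma_{j0}$ and equals 1 for $z\ge\gamma_{j0}$. A bonus of 1 raises every fair charge by 1, and so replaces $F_j(z)$ by $F_j(z-1)$.

Associate with (2) the polynomial

$$P(x,y)=\sum_{m,n}\lambda_{mn}(1-y^mx^n). \tag{5}$$

Every polynomial with $P(1,1)=0$ has this form. A *chain* in $[0,Y]$ is a finite sequence $0=y_0\le y_1\le\cdots\le y_{T+1}=Y$. Its *steps* are the pairs $(y_k,y_{k+1})$, and its *cost* is $\sum_kP(y_k,y_{k+1})$. A *$\beta$-chain* is a chain in $[0,1]$ with $y_T\le\beta$.

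LEMMA 1. *Inequality (2) is valid if and only if every $\beta$-chain has nonnegative cost. If it is not valid, it fails for a finite-state bandit with nonincreasing rewards.*

PROOF. By (4),

$$(1-\beta)\sum_{m,n}\lambda_{mn}V(m,n)=\int_0^1\sum_{k\ge0}P\big(F(z+k-1),F(z+k)\big)\,dz. \tag{6}$$

For $0\le z<1$, the integrand is the cost of a $\beta$-chain, since $P(1,1)=0$. This proves sufficiency.

Conversely, given a $\beta$-chain, take a bandit with states $0,\ldots,T$ in which state $k$ pays $k$. It starts at $T$, and the other states are absorbing. From $T$ it moves to $k<T$ with probability

$$\frac{(1-\beta)(y_{k+1}-y_k)}{\beta(1-y_T)},$$

and otherwise it stays. These probabilities sum to at most 1 because $y_T\le\beta$. Rewards are nonincreasing, so the prevailing charge is the current reward.

The number $G$ of plays in state $T$ satisfies $E\beta^G=y_T$. When $y_T>0$, the final state is independent of $G$, and for $k<T$ it is at most $k$ with probability $y_{k+1}/y_T$. Hence $F=y_{k+1}$ on $[k,k+1)$ for $0\le k\le T$. This also holds when $y_T=0$. Thus (6) equals the cost of the given chain. □

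The two inequalities in (3) correspond to $P=(y-x)^2$ and $P=(y-x)^3$.

**3. Diophantine equations as sums.** The cost of a chain is additive, and all that passes from one step to the next is one real number. We therefore need to express a Diophantine equation through a single sum of functions of one variable.

A *system* has integer unknowns $h_1,\ldots,h_r$, where $r\ge4$ is even and $h_1=0$. It imposes $\kappa$ conditions, each of one of the following forms:

- (A) $h_i=h_j$;
- (B) $h_i=\nu$, for a given integer $\nu$;
- (C) $h_{i'}=h_i+h_j$ and $h_{j'}=h_ih_j$.

We require the conditions to include

$$h_1=h_r,\qquad h_2=h_3,\qquad h_4=h_5,\qquad\ldots,\qquad h_{r-2}=h_{r-1}. \tag{7}$$

Any polynomial equation over the integers can be converted to a system. One introduces unknowns for its constants and intermediate sums and products, and then duplicates each unknown to obtain (7).

Every recursively enumerable set is Diophantine [Matiyasevich (1970); see Davis (1973)]. Hence there is a family of systems $S_\nu$, differing only in the constant $\nu$ of one condition, such that

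$$\{\nu\in\mathbb N: S_\nu\text{ has no solution}\}\quad\text{is not recursively enumerable}. \tag{8}$$

Given a system, let $q$ be the least odd integer with $q\ge5\kappa+5$. By (7), $q\ge15$. For the $k$th condition put $f_k(t)=t^{-5-5k/q}$. According as that condition has form (A), (B) or (C), define $E_k(t_1,\ldots,t_r)$ to be

$$\begin{aligned}
&f_k(t_i)-f_k(t_j),\\
&f_k(t_i)-f_k(t_1)-\nu f_k'(t_1)-\tfrac12\nu^2f_k''(t_1),\\
&f_k(t_{i'})-f_k(t_i)-f_k(t_j)+f_k(t_1)-f_k'(t_{j'})+f_k'(t_1).
\end{aligned}$$

Let $w_1=w_r=1$, and let $w_j=2$ otherwise. Collecting the terms in each variable defines functions $\varphi_j$ such that

$$\Phi(t_1,\ldots,t_r):=\sum_{j=1}^r(-1)^jw_jt_j^{-4}+\sum_{k=1}^\kappa E_k=\sum_{j=1}^r(-1)^jw_j\varphi_j(t_j).$$

Each $\varphi_j$ is a polynomial in $t^{-1/q}$ with rational coefficients. As $t\to\infty$,

$$\varphi_j(t)=t^{-4}+O(t^{-5}),\qquad \varphi_j'(t)=O(t^{-5}). \tag{9}$$

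Write $\Phi(N+h)$ for $\Phi(N+h_1,\ldots,N+h_r)$.

LEMMA 2. (a) *If $h$ is a fixed solution of the system, then $\Phi(N+h)=O(N^{-8})$ as $N\to\infty$.*

(b) *Suppose that along a sequence $N\to\infty$ there are integer vectors $h$, depending on $N$, with $h_1=0$, $h_j=O(N^{1/q})$ and $\Phi(N+h)=O(N^{-8+4/q})$. Then these vectors eventually solve the system.*

PROOF. Let $H=1+\max_j|h_j|$. In both parts $H=o(N)$, and Taylor's theorem gives

$$E_k(N+h)=f_k'(N)e_k+\tfrac12f_k''(N)e_k'+O(H^3N^{-8}).$$

In the three cases, the pair of integers $(e_k,e_k')$ is

$$(h_i-h_j,\ h_i^2-h_j^2),\qquad(h_i-\nu,\ h_i^2-\nu^2),\qquad(h_{i'}-h_i-h_j,\ h_{i'}^2-h_i^2-h_j^2-2h_{j'}).$$

It equals $(0,0)$ exactly when the condition holds. For a solution, the terms $t_j^{-4}$ in $\Phi$ cancel by (7). This proves (a).

For (b), also expand the terms $t_j^{-4}$ to third order. Apart from an error $O(H^4N^{-8})=O(N^{-8+4/q})$, this expresses $\Phi(N+h)$ as a combination of powers $N^{-\sigma}$, with exponents

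$$4,\ 5,\ 6,\ 7,\qquad 6+5k/q,\quad 7+5k/q\qquad(1\le k\le\kappa).$$

These exponents are at least $5/q$ apart, and none exceeds $8-5/q$. Each coefficient is a fixed nonzero constant times an integer of size $O(N^{3/q})$. These integers include all the $e_k$ and $e_k'$.

Suppose one of the integers is nonzero, and take such an integer with the least exponent $\sigma$. Its term has modulus at least a positive constant times $N^{-\sigma}$. The remaining terms, the error and $\Phi(N+h)$ itself are all $O(N^{-\sigma-1/q})$. This is impossible for large $N$. □

**4. Undecidability of the inequalities.** We now construct a polynomial whose cheapest chains detect solutions of a system.

THEOREM 2. *Given a system and an integer $Y>4r+2$, one can compute rational polynomials $Q_0(x,y)$ and $Q_1(x,y)\ge0$ with the following properties. Both vanish at $(Y,Y)$, and their degrees are bounded in terms of $r$ and $\kappa$ alone. Let costs of chains in $[0,Y]$ be measured by $P_K=Q_0+KQ_1$.*

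(a) *If the system has a solution, then for every $K\ge0$ some chain has cost less than $-(r+1)$. All its points except the last are at most $4r+2$.*

(b) *If the system has no solution, then for all sufficiently large $K$ every chain has cost at least $-(r+1)$.*

The idea is as follows. A cheap chain must pass through $r$ cells. In cell $j$ it takes about $n_j$ free steps toward the centre, crosses the centre, and takes as many free steps away. Its exact point of exit records a partial sum of $\Phi(n_1,\ldots,n_r)$. Small costs between the cells are offset by small rebates at the centres. The rebates can prevail only if the integers $n_j$ are close together and the whole sum is nearly zero.

*The cells.* For $1\le j\le r$, cell $j$ is the interval $|x-4j|\le3/2$. The *depth* of $x$ relative to its centre is $|x-4j|^{-q}$. For a step $(x,y)$, write $t$ and $t'$ for the depths of $x$ and $y$. Suppressing $j$ in the first three quantities, put

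$$s=4j-x,\qquad a=s^q,\qquad b=(y-4j)^q,\qquad \ell_j=a+b+ab.$$

The step is a *crossing* if $x<4j<y$. In that case $a=1/t$ and $b=1/t'$. For any other step $ab\le0$, because $q$ is odd. If $x\le y$ lie strictly on the same side of $4j$, then

$$\ell_j=\frac{|t'-t|-1}{tt'}. \tag{10}$$

Define

$$\Lambda(x,y)=(Y-x)\prod_{j=1}^r\ell_j(x,y).$$

Our polynomial will be divisible by $\Lambda^2$. A step that stays on one side of a centre and changes the depth by 1 will therefore be free.

We mark $2r+1$ points of the plane. They are the points $(4j,4j)$ and the *gates*

$$g_0=(0,3),\qquad g_j=(4j+1,4j+3)\quad(0<j<r),\qquad g_r=(4r+1,Y).$$

By (10), $\ell_j\ne0$ for a step whose ends lie on one side of $4j$ at distance at least 1. So $\Lambda\ne0$ at the gates, and $\Lambda/\ell_j$ is bounded away from zero on the steps within cell $j$.

*The local costs.* Put $C=4q-2$ and $M=4C$. We prescribe a rational function $T_p$ near each marked point $p$.

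For a step near $g_j$, write the depth of $x$ in cell $j$ as $1+\omega_j$ (if $j>0$). Write the depth of $y$ in cell $j+1$ as $1-\alpha_{j+1}$ (if $j<r$). Set

$$T_{g_j}=-1+\begin{cases}\alpha_1^2,&j=0,\\ (\omega_j-\alpha_{j+1})^2+2\omega_j^C,&0<j<r,\\ \omega_r^{2q},&j=r.\end{cases} \tag{11}$$

Near $p=(4j,4j)$, regard $\varphi_j$ as a polynomial in $s$, by substituting $s$ for $t^{-1/q}$. Set

$$J_j=a-b-w_jab\varphi_j,\qquad B_j=\frac{w_j\varphi_j^C\,(1-a+s^{2q-2})}{4a^2},\qquad T_p=\ell_j^2(J_j^2-B_j).$$

Since $a^4$ divides $\varphi_j$, the function $B_j$ is a polynomial divisible by $a^{M-2}$.

Consider crossings with $t\to\infty$ and $J_j=O(a^{M/2-1})$. For these, $b=a(1+O(a^5))$, and hence $\ell_j^2=4a^2(1+a+O(a^2))$. Also $J_j/(ab)=t'-t-w_j\varphi_j(t)$. It follows that

$$t'-t=w_j\varphi_j(t)+O(t^{-9}), \tag{12}$$

$$\ell_j^2B_j=w_j\varphi_j(t)^C\big(1+t^{-2+2/q}+O(t^{-2})\big). \tag{13}$$

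*The polynomial.* Let $R=q(M+2)$, which is even. Each $T_p/\Lambda^2$ is regular at $p$ and has rational Taylor coefficients there. Choose a rational polynomial $W$ that agrees with it at $p$ in all terms of degree less than $R$, for every marked $p$.

The marked points have distinct first coordinates. So $W$ can be computed by expanding each Taylor polynomial in powers of $y$ and applying Hermite interpolation in $x$ to the coefficients. Its degree is less than $(2r+2)R$. With the Euclidean norm, define

$$Z(x,y)=\prod_p\|(x,y)-p\|^R,\qquad Q_0=\Lambda^2W,\qquad Q_1=\Lambda^2Z.$$

These polynomials have the properties in the first paragraph of Theorem 2. We record two more.

REMARK 1. For fixed $K$, we have $P_K=T_p+O(\|(x,y)-p\|^R)$ near each marked point $p$.

REMARK 2. There are radii $\rho_K\to0$ such that, for large $K$, we have $P_K\ge T_p$ in the ball of radius $\rho_K$ about $p$, and $P_K\ge\Lambda^2$ on the part of $[0,Y]^2$ outside these balls. The first statement holds because $KZ$ eventually dominates $|W-T_p/\Lambda^2|$ on a fixed neighbourhood of $p$. The second holds because $W$ is bounded on the square and $Z$ vanishes only at the marked points.

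PROOF OF THEOREM 2(a). Fix $K$ and a solution $h$. Put $n_j=N+h_j$, where $N$ is a large integer. Starting from $\omega_0=0$, define

$$t_j=n_j-\omega_{j-1},\qquad \omega_j=w_j\varphi_j(t_j)-\omega_{j-1}\qquad(1\le j\le r).$$

By (9) and induction, $\omega_j=N^{-4}+O(N^{-5})$ for $0<j<r$. Taking the alternating sum, and using (9) and Lemma 2(a), we obtain

$$\omega_r=\Phi(t_1,\ldots,t_r)=\Phi(N+h)+O(N^{-9})=O(N^{-8}).$$

The chain starts at 0, visits the cells in order and ends at $Y$. To the left of the centre of cell $j$ it visits the depths

$$1-\omega_{j-1},\ 2-\omega_{j-1},\ \ldots,\ n_j-\omega_{j-1}.$$

To the right it visits the depths

$$n_j+\omega_j,\ n_j-1+\omega_j,\ \ldots,\ 1+\omega_j.$$

By (10), every step is free except the $r$ crossings and the $r+1$ steps near the gates. These lie within $O(N^{-1/q})$ of marked points. Also $\alpha_j=\omega_{j-1}$, and $J_j=0$ at each crossing. By Remark 1, (11) and (13), the cost plus $r+1$ equals

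$$2\sum_{0<j<r}\omega_j^C+\omega_r^{2q}-\sum_{j=1}^rw_j\varphi_j(t_j)^C\big(1+t_j^{-2+2/q}\big)+O(N^{-M-2}). \tag{14}$$

For $1<j<r$, the number $\varphi_j(t_j)$ is the mean of $\omega_{j-1}$ and $\omega_j$, which differ by $O(N^{-5})$. Therefore

$$\omega_{j-1}^C+\omega_j^C-2\varphi_j(t_j)^C=O(N^{-M-2}).$$

At the ends, $\omega_1=\varphi_1(t_1)$ and $\omega_{r-1}^C-\varphi_r(t_r)^C=O(N^{-M-4})$. Finally, $\omega_r^{2q}=O(N^{-16q})=O(N^{-M-8})$. So (14) is

$$-(2r-2+o(1))\,N^{-M-2+2/q},$$

which is negative for large $N$. □

PROOF OF THEOREM 2(b). Suppose that along a sequence $K\to\infty$ there are chains of cost less than $-(r+1)$. We shall produce a solution of the system. All implied constants below, and all positive constants denoted by $c$, are independent of $K$ and of the chain.

*Every gate is used.* By Remark 2, a step of negative cost lies in the ball about a marked point. The ball about $g_j$ contains at most one step of the chain, since any such step passes over $4j+2$. That step costs at least $-1$.

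Near $(4j,4j)$, a step that is not a crossing has $|J_j|\ge(|a|+|b|)/2$, whereas $B_j=O(|a|^{M-2})$. With Remark 2, this shows that every step within cell $j$ other than a crossing satisfies

$$P_K\ge c\,\ell_j^2(|a|+|b|)^2. \tag{15}$$

Each centre is crossed at most once, and a crossing in the ball about $(4j,4j)$ costs at least $-o(1)$. Hence the chain has a step near each of the $r+1$ gates. Between the steps near $g_{j-1}$ and $g_j$, it stays in cell $j$.

Add 1 to the cost of each gate step. The total cost is now negative, and only crossings within the cells can have negative cost.

*The rebates are small.* Call cell $j$ *active* if it contains a crossing of negative cost. Call the modulus of that cost its *rebate*, and let $t_j,t_j'$ be the depths at the two ends of the crossing. For such a crossing $J_j^2<B_j$ and $t_j\to\infty$. Thus (12) holds, and the rebate is at most the quantity in (13).

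At least one cell is active. Let $\tau$ be the least $t_j$ among active cells, so that $\tau\to\infty$. The rebates total $O(\tau^{-M})$, and hence so do all the nonnegative costs.

Put $\varepsilon=\tau^{-M/(2q)}=\tau^{-8+4/q}$. Define $u_0=u_r=0$, and $u_j=\omega_j$ for $0<j<r$. By (11),

$$u_j=O(\tau^{-4}),\qquad \alpha_j=u_{j-1}+O(\varepsilon),\qquad\omega_j=u_j+O(\varepsilon). \tag{16}$$

Call a cell *shallow* if it is active and $t_j\le\tau^2$. The rebate of any other active cell is $O(\tau^{-2M})$.

*A shallow cell determines an integer.* All depths visited in a shallow cell are at most $2\tau^2$. By (10) and (15), each of its steps other than the crossing costs at least $c\tau^{-12}(|t'-t|-1)^2$. Each such step therefore changes the depth by $1+O(\tau^{6-M/2})$.

There are consequently $O(\tau^2)$ of these steps, and their errors total $O(\tau^{8-M/2})=O(\tau^{-9})$. So there are integers $n_j,n_j'$ with

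$$t_j=n_j-\alpha_j+O(\tau^{-9}),\qquad t_j'=n_j'+\omega_j+O(\tau^{-9}). \tag{17}$$

By (12) and (16), $n_j'-n_j=o(1)$. Thus $n_j'=n_j$, and

$$u_{j-1}+u_j=w_j\varphi_j(t_j)+O(\varepsilon). \tag{18}$$

By (13), the rebate of the cell is at most

$$w_j\Big(\frac{u_{j-1}+u_j}{w_j}\Big)^C+O(\tau^{-M-2+2/q}).$$

*All cells are shallow, and their depths are close.* Put $U_j=\tau^4u_j$, and define

$$\Delta_j=U_{j-1}^C+U_j^C-\begin{cases}w_j\big((U_{j-1}+U_j)/w_j\big)^C,&\text{if cell $j$ is shallow},\\0,&\text{otherwise}.\end{cases}$$

Each $\Delta_j$ is nonnegative, because $C$ is even and $U_0=U_r=0$. The adjusted costs of the gate steps total at least $\sum_{j=1}^r(u_{j-1}^C+u_j^C)$, and they are less than the total rebate. Hence

$$\sum_{j=1}^r\Delta_j=O(\tau^{-2+2/q}). \tag{19}$$

For a shallow cell with $1<j<r$, binomial expansion about the mean of $U_{j-1}$ and $U_j$ gives

$$\Delta_j\ge c\,\max(|U_{j-1}|,|U_j|)^{C-2}(U_j-U_{j-1})^2. \tag{20}$$

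In a cell with $t_j=\tau$, (9) and (18) give $U_{j-1}+U_j=w_j+O(\tau^{-1})$. So some $U_i$ with $0<i<r$ is bounded away from zero.

Whenever $U_i$ is bounded away from zero, (19) forces cells $i$ and $i+1$ to be shallow. By (19) and (20), each neighbour $U_{i\pm1}$ with index in $\{1,\ldots,r-1\}$ then differs from $U_i$ by $O(\tau^{-1+1/q})$. Repeating this argument shows that all cells are shallow and that

$$U_i=1+O(\tau^{-1+1/q})\qquad(0<i<r).$$

By (9) and (18), it follows that $t_j=\tau+O(\tau^{1/q})$ for every $j$.

*The integers solve the system.* The alternating sum of (18) gives $\Phi(t_1,\ldots,t_r)=O(\varepsilon)$. By (9), (16) and (17), replacing each $t_j$ by $n_j$ changes $\Phi$ by $O(\tau^{-9})$. Put $N=n_1$ and $h_j=n_j-N$. Then

$$h_1=0,\qquad h_j=O(N^{1/q}),\qquad\Phi(N+h)=O(N^{-8+4/q}).$$

Lemma 2(b) shows that the system has a solution. □

PROOF OF THEOREM 1. The systems $S_\nu$ in (8) all have the same $r$ and $\kappa$. Fix an integer $Y\ge(4r+2)/\beta$. Apply Theorem 2 to $S_\nu$, and for each positive integer $K$ put

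$$P_{\nu,K}(x,y)=P_K(Yx,Yy)+(r+1)(y-x). \tag{21}$$

This polynomial vanishes at $(1,1)$. Its degree is at most a constant $D$ that does not depend on $\nu$, $K$ or $\beta$. After denominators are cleared, it defines through (5) an inequality (2), which is computable from $\nu$ and $K$.

The last term of (21) adds $r+1$ to the cost of every chain in $[0,1]$. The chain in Theorem 2(a), divided by $Y$, is a $\beta$-chain. By Lemma 1, if $S_\nu$ has a solution then the inequality is invalid for every $K$. If $S_\nu$ has no solution, the inequality is valid for all large $K$.

An enumeration of the valid inequalities would therefore yield an enumeration of those $\nu$ for which $S_\nu$ has no solution. This contradicts (8). The last assertion of the theorem follows from the last assertion of Lemma 1. □

**5. Connection to other work.** A special case of (1) is due to Tsitsiklis (1986). Garbe and Glazebrook (1998) proved submodularity or supermodularity of optimal returns for a range of systems that obey conservation laws. Their work enlarges the class of models in which one inequality holds. Here the model is fixed and the inequality varies. We know of no published result on the decidability of this question.

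The model for Theorem 1 is the theorem of Hatami and Norine (2011) that linear inequalities between graph homomorphism densities are undecidable. From them we take the use of Hilbert's tenth problem, with the integers represented by a convergent sequence of points. Related results have been obtained by Blekherman, Raymond and Wei (2022) for weighted graphs and by Debus and Schabert (2026) for symmetric functions.

In those settings the basic quantities can be multiplied, so a polynomial in several encoded integers is directly available. A product of bandit values is not available in (2). Sections 3 and 4 replace multiplication by a Taylor expansion, whose terms are carried in the position of a single monotone sequence. The coordinate we call depth is, up to sign, the classical Fatou coordinate, in which a map near a parabolic fixed point becomes a translation.

Entropy is another submodular set function whose further linear inequalities have been much studied. Two recent preprints, arXiv:2612.24918 and arXiv:2612.33121, report that those inequalities are undecidable. We use nothing from them.

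By (4), $(1-\beta)V(m,n)$ is the expected maximum of $m+n$ independent, identically distributed variables, of which $n$ have been increased by 1. Bellec and Fritz (2024) study convergent bounds for extremal expectations of bounded functions of such variables. Theorem 1 concerns exact validity and does not rule out approximation. Indeed, the violation exhibited in (14) is very small.

**6. Counterexamples and constants.** One might hope to test an inequality on all bandits up to a certain size, or to settle it up to an unspecified constant. The construction excludes both.

THEOREM 3. *Fix $\beta\in(0,1)$, and let $D$ be as in Theorem 1.*

(a) *There is no computable function $\sigma(\lambda)$ such that every invalid inequality (2) with integer coefficients $\lambda$ fails for a bandit with at most $\sigma(\lambda)$ states.*

(b) *Let $A$ and $B$ be rational linear combinations of the $V(m,n)$, $m,n\le D$, where $B$ is known to be nonnegative for every bandit. No algorithm decides whether there is a constant $K$ such that $A\le KB$ is valid.*

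PROOF. Part (b) follows from the proof of Theorem 1, since (21) is affine in $K$ and $Q_1\ge0$.

For (a), suppose that such a function exists, and let $\sigma$ be its value for the inequality defined by $P_{\nu,K}$. Consider the following statement: either $P_{\nu,K}(y,y)<0$ for some $y\in[0,1]$, or some chain in $[0,1]$ with at most $\sigma$ steps has negative cost. Its truth can be decided, because the first-order theory of the real field is decidable [Tarski (1951)].

If $S_\nu$ has a solution, then for every $K$ there is a counterexample with at most $\sigma$ states. Its function $F$ has at most $\sigma$ jumps. By (6), some chain of negative cost has at most $\sigma$ steps of positive length. The statement is therefore true for every $K$.

If $S_\nu$ has no solution and $K$ is large, all chains in $[0,1]$ have nonnegative cost. A step $(y,y)$ may be repeated arbitrarily often, so the statement is false. Searching over $\nu$ and $K$ would now contradict (8). □

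**7. The scenario without a bonus.** Suppose there are $L$ types of bandit, with no relation assumed between them. For $\mathbf n=(n_1,\ldots,n_L)$, let $V(\mathbf n)$ be the value of a family with $n_i$ independent copies of type $i$. Inequality (1) belongs to the case $\mathbf n\in\{0,1\}^L$, and Weber's concavity result to the case $L=1$. The following complete answer is a direct consequence of Whittle's formula.

THEOREM 4. *A finite linear inequality $\sum_{\mathbf n}\lambda_{\mathbf n}V(\mathbf n)\ge0$ holds for all choices of the $L$ types if and only if*

$$\sum_{\mathbf n}\lambda_{\mathbf n}\big(1-y_1^{n_1}\cdots y_L^{n_L}\big)\ge0\qquad\text{for all }y_1,\ldots,y_L\in[0,\beta]\cup\{1\}. \tag{22}$$

*If it fails, it fails for types with at most two states. For rational $\beta$ and rational coefficients, its validity is decidable.*

PROOF. Sufficiency follows from (4). For necessity, take $T=1$ or $T=0$ in the construction in Lemma 1. This gives a type whose function $F_i$ equals any prescribed $y_i\in[0,\beta]\cup\{1\}$ on $[0,1)$, and equals 1 thereafter. For these types, (4) reduces the inequality to (22). Tarski's theorem decides (22). □

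For example, (1) corresponds to the polynomial

$$\prod_{i\in I\cap J}y_i\ \Big(1-\prod_{i\in I\setminus J}y_i\Big)\Big(1-\prod_{i\in J\setminus I}y_i\Big).$$

For identical bandits, the polynomials $y^n(1-y)^k$ with $k\geq1$ show that the successive differences of $V(n)$ alternate in sign. Concavity is the case $k=2$.

**8. Conclusion.** For one type of bandit, or any number of unrelated types, Weber's inequality extends to a complete description of the linear inequalities among optimal values, and two states suffice to refute a false one. For two types that differ by a fixed bonus, the valid inequalities cannot be enumerated and no computable number of states suffices. The constant $D$ supplied by our proof is very large. We do not know the least $D$ for which Theorem 1 holds.
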